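# Unbounded Conformal Sets for Sparse Generalized Linear Models with the Linex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Homotopy methods approximate the full conformal set of an $\ell_1$-regularized model by following the fit as the candidate label varies. We show that, for the Linex loss with absolute residual scores, the exact set can have infinite length. Let $n$ be the sample size, $p\le(1-\alpha)n$ the dimension and $\alpha$ the miscoverage level. With an intercept and generic features, the set contains a half-line for all labels and all penalty levels. For sign-symmetric features with a density, we give sharp distribution-free bounds on the probability of this event. For centered Gaussian features and $\alpha<1/2$, we prove a phase transition at $p=\alpha n$. In the isotropic Gaussian case, the half-line persists for larger $p$ if the penalty is large enough. Finally, we locate the half-line in fixed dimension, for i.i.d. data with finite risk, an intercept, features unbounded in every direction and a penalty level $O(n)$. It starts at $(2+o(1))\gamma^{-1}\log n$, where $\gamma>0$ is the Linex parameter. Even on the range of the observed labels, the exact set can therefore be polynomially longer than a split conformal interval.

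## 1 Introduction

A prediction set should be both valid and short. Given data $\mathcal D_n=\{(x_1,y_1),\dots,(x_n,y_n)\}$ and a new feature vector $x_{n+1}$, full conformal prediction (Vovk et al., 2005) obtains validity from exchangeability alone. For each candidate $z$, it fits a model to $\mathcal D_n\cup\{(x_{n+1},z)\}$ and computes the residuals $r_1(z),\dots,r_{n+1}(z)$. It returns
$$\Gamma=\{z\in\mathbb R:\ |r_{n+1}(z)|\le Q_{n+1}(1-\alpha,z)\},\tag{1}$$
where $Q_{n+1}(1-\alpha,z)$ is the $\lceil(n+1)(1-\alpha)\rceil$-th smallest absolute residual.

Guha, Ndiaye and Huo (2023) approximate $\Gamma$ for $\ell_1$-regularized models with quadratic, robust and Linex losses. Their algorithm traces the solution path over the range $[y_{\min},y_{\max}]$ of the observed labels, and their analysis bounds its distance to the exact path. They show that restricting the range costs at most $2/(n+1)$ in coverage. They motivate the restriction by the expectation that more distant candidates are unlikely to belong to $\Gamma$.

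We ask how short the output could be if the path were traced without error. For the Linex loss $\rho(r)=e^{\gamma r}-\gamma r-1$ with $\gamma>0$, an obstacle appears already with only an unpenalized intercept. The fitted value is then
$$\frac1\gamma\log\frac{e^{\gamma z}+\sum_{i\le n}e^{\gamma y_i}}{n+1}.$$
As $z\to\infty$, the residual of the candidate tends to $\gamma^{-1}\log(n+1)$, while all other residuals tend to $-\infty$. A large enough outlier is thus the best-fitted point in the sample. This paper studies when that effect survives features and regularization, and when it reaches the search range.

**Contributions.** We prove lower bounds on the length of the exact Linex set. They apply to every set that contains it, so a more accurate homotopy cannot remove them.

- For generic features in a half-space and $p\le(1-\alpha)n$, the set $\Gamma$ always contains a half-line (Theorem 1). This covers models with an intercept.
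- For sign-symmetric features with a density and $p\le(1-\alpha)n$, we bound the probability of a half-line by two binomial tails. Both bounds are sharp (Theorem 2).
- For centered Gaussian features, $\alpha<1/2$ and $p\le(1-\alpha)n$, the probability that $\Gamma$ is unbounded is $\Phi\big((p-\alpha n)/\sqrt{2\alpha n}\big)+o(1)$, at every penalty level (Theorem 3).
- For standard Gaussian features, $\alpha<1/2$ and all larger $p$, a half-line appears with high probability once the penalty level exceeds $C\gamma\sqrt n\log^{3/2}(ep/n)$ (Theorem 4).
- In fixed dimension, under the assumptions of Theorem 5, the length of $\Gamma\cap[y_{\min},y_{\max}]$ is $(y_{\max}-2\gamma^{-1}\log n)_++o_P(\log n)$. Signed residual scores restore a bounded set in that setting.

**Related Works.** Exact conformal sets are known for ridge regression (Nouretdinov et al., 2001) and the Lasso (Lei, 2019). It is classical that the ridge set can contain rays at test points of high leverage (Vovk et al., 2005). Ndiaye and Takeuchi (2019) introduced approximate homotopies for general losses, including Linex, on the range of the observed labels. Their later root-finding method assumes that the set is a bounded interval (Ndiaye and Takeuchi, 2023).

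Length guarantees exist for ridge regression (Burnaev and Vovk, 2014) and under stability assumptions (Lei et al., 2018). Gibbs and Candès (2025) study coverage when $p$ is proportional to $n$, for the quadratic loss and for losses with bounded derivatives. To our knowledge, neither the unboundedness of the Linex set nor a transition at $p=\alpha n$ has been shown before.

Our exact law combines the random signs of Wendel (1962) with a count of vertices due to Clarkson (1993). We prove that count by sampling, as in Gärtner and Welzl (2001). The linear program that governs large candidates has itself been studied for random data (Tikhomirov, 2023).

**Notation.** We write $[n]=\{1,\dots,n\}$. The matrix $X\in\mathbb R^{(n+1)\times p}$ has rows $x_i^\top$ and columns $X_j$, and $y(z)=(y_1,\dots,y_n,z)$. The norm $\|\cdot\|$ is Euclidean, and $\Phi$ is the standard normal distribution function. "With high probability" means with probability tending to one as $n\to\infty$. A half-line is a set $[z_0,\infty)$. We put
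$$m=\lfloor\alpha(n+1)\rfloor,\qquad W(k,p)=\mathbb P\big(\mathrm{Bin}(k-1,\tfrac12)\le p-1\big),$$
and assume $m\ge1$. Note that $n-m+1\ge(1-\alpha)(n+1)$.

## 2 Sparse Generalized Linear Models with the Linex Loss

For $\lambda\ge0$, let $G(\beta)=\sum_{i\le n}\rho(y_i-x_i^\top\beta)+\lambda\|\beta\|_1$ and
$$\beta^\star(z)\in\arg\min_{\beta\in\mathbb R^p}\ G(\beta)+\rho(z-x_{n+1}^\top\beta),\qquad r(z)=y(z)-X\beta^\star(z).$$
Since $\rho$ is coercive and strictly convex, a minimizer exists and $r(z)$ is unique. We take $\gamma>0$; the other sign follows by reflecting the labels. For $\gamma=1$, this is Gamma regression with logarithmic link, with the responses written on the logarithmic scale.

Definition (1) is equivalent to
$$\Gamma=\{z:M(z)\ge m\},\qquad M(z)=\#\{i\le n:\ |r_i(z)|\ge|r_{n+1}(z)|\}.$$

### 2.1 Assumptions and Properties

Set $\theta_i(z)=\rho'(r_i(z))=\gamma(e^{\gamma r_i(z)}-1)$, so that $\theta_i(z)>-\gamma$. Let $\mu=x_{n+1}^\top\hat\beta$, where $\hat\beta$ minimizes $G$.

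**Lemma 1.** *For every $z$,*
$$X^\top\theta(z)=\lambda v(z)\quad\text{for some }v(z)\in\partial\|\cdot\|_1(\beta^\star(z)),\tag{2}$$
$$\theta_{n+1}(z)\,x_{n+1}^\top(\beta^\star(z)-\beta)\ge G(\beta^\star(z))-G(\beta)\quad\text{for all }\beta.\tag{3}$$
*Moreover, $r_{n+1}(z)\ge0$ if $z\ge\mu$, and $r_{n+1}(z)\le0$ if $z\le\mu$.*

**Definition 1.** For $p\le n$, the features are *generic* if any $p$ of them are linearly independent. They are *strongly generic* if, in addition, no $b$ satisfies $|x_i^\top b|=1$ for $p+1$ indices $i\le n$.

Both properties hold almost surely when the features have a joint density. The first also holds almost surely if $x_i=(1,\xi_i)$ and the $\xi_i$ have a joint density.

## 3 The Solution Path for Large Candidates

The behavior as $z\to\infty$ is governed by a linear program that involves neither the labels, nor $\lambda$, nor $\gamma$:
$$V=\sup\{x_{n+1}^\top b:\ x_i^\top b\ge-1\text{ for all }i\le n\}.\tag{4}$$

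### 3.1 Features in a Half-Space

**Theorem 1.** *Let the features be generic, and suppose that some $b$ satisfies $x_i^\top b>0$ for all $i\le n+1$. Then, for all labels and all $\lambda\ge0$, we have $M(z)\ge n-p+1$ for all large $z$. In particular, $\Gamma$ contains a half-line if $p\le n-m+1$.*

The half-space condition holds with an intercept, with any positive feature, and whenever generic features have $V=\infty$. The theorem remains true if $|r|$ is replaced by any continuous score that tends to infinity as $r\to-\infty$. One such score is the loss $\rho(r)$ itself.

### 3.2 Features That Surround the Origin

Suppose that the features are strongly generic and $V<\infty$. Then (4) has a unique solution $b^\star$, with a set $B$ of exactly $p$ tight constraints (see Lemma 2 below). Its multipliers $w_i>0$ satisfy
$$x_{n+1}+\sum_{i\in B}w_ix_i=0,\qquad \sum_{i\in B}w_i=V.\tag{5}$$
Define
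$$K=\#\{i\le n:\ x_i^\top b^\star>1\},$$
and put $K=\infty$ if $V=\infty$.

**Proposition 1.** *Let the features be strongly generic and $V<\infty$. For all labels, all $\lambda\ge0$ and all large $z$,*
$$K+\#\{i\in B:w_i>1\}\ \le\ M(z)\ \le\ K+\#\{i\in B:w_i\ge1\}.$$

The exponential side of the loss forces the fit to minimize the largest positive residual, to first order in $z$. The integer $K$ counts the points that this pushes even further to the negative side.

## 4 Conformal Sets for Symmetric Features

### 4.1 An Exact Law

We call the features *sign-symmetric* if their joint law is unchanged when any one of $x_1,\dots,x_n$ is negated. Each point then contributes to (4) one of the two inequalities $\pm x_i^\top b\le1$, chosen by a fair coin. The next lemma compares this with imposing both inequalities or neither.

**Lemma 2.** *Let $P=\{u\in\mathbb R^D:h_j^\top u\le1\text{ for all }j\}$ be a polyhedron, and let $g,a_1,\dots,a_n\in\mathbb R^D$. Assume that*

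1. *no point satisfies more than $D$ of the equations $h_j^\top u=1$ and $\pm a_i^\top u=1$;*
2. *$g$ is not in the span of fewer than $D$ of the vectors $h_j$ and $a_i$.*

*Put $d(u)=\#\{i:|a_i^\top u|=1\}$ and $k(u)=\#\{i:|a_i^\top u|>1\}$. Maximize $g^\top u$ over $P$ under additional constraints, chosen independently for each $i$ in one of two ways.*

- *Sign model: impose one of $\pm a_i^\top u\le1$, each with probability $1/2$.*
- *Slab model: impose both with probability $q\in(0,1)$, and neither otherwise.*

*There is a finite set $\mathcal B$ such that every such program is either unbounded or has a unique maximizer, which lies in $\mathcal B$. At each $u\in\mathcal B$ exactly $D$ of the equations hold. This point is the maximizer with probability $2^{-d(u)-k(u)}$ in the sign model, and with probability $q^{d(u)}(1-q)^{k(u)}$ in the slab model.*

It follows that $K$ has a truncated negative binomial law, whatever the distribution of the features.

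**Proposition 2.** *Let $p\le n$, and let the features be sign-symmetric with a joint density. Then*
$$\mathbb P(K=k)=\binom{k+p-1}{p-1}2^{-k-p},\qquad 0\le k\le n-p.$$
*Consequently, $\mathbb P(K\ge k)=W(k+p,p)$ for $0\le k\le n-p+1$.*

**Theorem 2.** *Let $p\le n-m+1$, and let the features be sign-symmetric with a joint density. For any labels, possibly depending on the features, and any $\lambda\ge0$,*
$$W(m+p,p)\ \le\ \mathbb P(\Gamma\text{ contains a half-line})\ \le\ \mathbb P(\sup\Gamma=\infty)\ \le\ W(m,p).$$
*Also, $\mathbb P(\inf\Gamma=-\infty)\le W(n,p)$. If $x_{n+1}$ is replaced by $tx_{n+1}$, the two middle probabilities tend to $W(m+p,p)$ as $t\downarrow0$ and to $W(m,p)$ as $t\to\infty$.*

For example, take $n=100$, $p=10$ and $\alpha=0.1$. For every sign-symmetric density, the set contains a half-line with probability at least $W(20,10)=1/2$.

### 4.2 The Phase Transition

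Suppose that $p/n\to\delta<1-\alpha$. By Theorem 2, $\Gamma$ is unbounded with high probability if $\delta>\alpha$, and bounded with high probability if $\delta<\alpha/2$. For Gaussian features and many others, the threshold is exactly $\alpha$.

**Theorem 3.** *Fix $\alpha\in(0,1/2)$ and a symmetric subgaussian law on $\mathbb R$ with unit variance and bounded density. Let $x_i=Ag_i$, where $A$ is invertible and all coordinates of $g_1,\dots,g_{n+1}$ are independent with this law. For any sequence $p=p_n\le n-m+1$, any labels and any $\lambda\ge0$,*
$$\mathbb P(\Gamma\text{ is unbounded})-\Phi\left(\frac{p-\alpha n}{\sqrt{2\alpha n}}\right)\longrightarrow0 .$$

The distribution-free threshold $\alpha/2$ cannot be raised, even for i.i.d. features.

**Proposition 3.** *Let $\alpha<1/2$, $p/n\to\delta\in(\alpha/2,\alpha)$ and $0<\eta<2\delta-\alpha$. There are symmetric densities on $\mathbb R^p$, depending on $n$, for which i.i.d. features give $\liminf\mathbb P(\sup\Gamma=\infty)\ge\eta$.*

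The quadratic loss behaves differently. Let $H$ be the projection onto the column space of $X$, and let $h=H_{n+1,n+1}$. For the Lasso, $X^\top r(z)$ is bounded, so $r(z)=z(I-H)e_{n+1}+O(1)$. Since $\sum_{i\le n}H_{i,n+1}^2=h(1-h)$, we get $M(z)\le h/(1-h)$ for large $|z|$. For centered Gaussian features, $h\to\delta$ in probability. The Lasso set is therefore bounded with high probability for every $\delta<1$.

### 4.3 Many Features

For larger $p$, including $p\gg n$, a strong penalty does not prevent the half-line.

**Theorem 4.** *Fix $\alpha\in(0,1/2)$, and let the features be i.i.d. $N(0,I_p)$ with $p=p_n>n-m+1$. There is a constant $C=C(\alpha)$ such that, if*
$$\lambda\ge C\gamma\sqrt n\,\log^{3/2}(ep/n),$$
*then with high probability $\Gamma$ contains a half-line, whatever the labels.*

When $p=O(n)$ and $\gamma$ is fixed, this includes the usual choice $\lambda\asymp\sqrt{n\log p}$.

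## 5 Length on the Search Range

A half-line affects the algorithm of Guha et al. (2023) through the part that lies below $y_{\max}$. We now determine where it starts in fixed dimension. Let $L_n=\gamma^{-1}\log n$.

**Theorem 5.** *Fix $p$, $\gamma>0$ and $\alpha\in(0,1)$, and let $\lambda=O(n)$. Let the pairs $(\xi_i,y_i)$ be i.i.d., with $x_i=(1,\xi_i)$. Assume that the convex hull of the support of $\xi_1$ is $\mathbb R^{p-1}$, and that $\mathbb E\rho(y_1-x_1^\top\beta^\circ)<\infty$ for some $\beta^\circ$. Then, for every $\varepsilon\in(0,1)$,*
$$\mathbb P\big([(2+\varepsilon)L_n,\infty)\subset\Gamma\big)\to1,\qquad \sup\{|z|:z\in\Gamma,\ z\le(2-\varepsilon)L_n\}=O_P(1).$$
*Consequently, the Lebesgue measure of $\Gamma\cap[y_{\min},y_{\max}]$ is $(y_{\max}-2L_n)_++o_P(\log n)$.*

**Examples.** Let $y=a\xi+e$, where $a>0$ and $e$ is standard normal noise independent of the scalar feature $\xi$. The split conformal interval built from the same estimator has length $O_P(1)$, because the fit on the training half is $O_P(1)$ by (9) below.

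- Let $\xi$ have density $e^{-|t|}/2$, so that $y_{\max}=(a+o_P(1))\log n$. The restricted set has length $O_P(1)$ if $a\gamma<2$, and length $(a-2/\gamma+o_P(1))\log n$ if $a\gamma>2$.
- Let $\xi$ have a Student law with $\nu$ degrees of freedom. For every $a,\gamma>0$, the restricted set has length $(1+o_P(1))y_{\max}$, which is of order $n^{1/\nu}$.

**Signed scores.** The excess length comes from comparing a positive residual with negative ones. Following Burnaev and Vovk (2014), one can test the two sides separately. Let $\Gamma^\pm$ be the set of $z$ such that at least $\lfloor\alpha(n+1)/2\rfloor$ training residuals are $\ge r_{n+1}(z)$, and at least as many are $\le r_{n+1}(z)$. Its coverage is at least $1-\alpha$ by exchangeability and a union bound, and it uses the same solution path.

**Proposition 4.** *Under the assumptions of Theorem 5, $\sup\{|z|:z\in\Gamma^\pm\}=O_P(1)$.*

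## 6 Conclusion

For the Linex loss with absolute residual scores, path accuracy does not suffice to make the conformal set short. The coverage guarantee and the $2/(n+1)$ truncation bound of Guha et al. (2023) are unaffected. However, in the regimes above, the truncation is what keeps the length finite. In the setting of Theorem 5, it keeps the length bounded when $y_{\max}$ stays below $2\gamma^{-1}\log n$ by a constant factor, and fails to do so when $y_{\max}$ exceeds that level by a constant factor.

Two questions remain open. We have not located the start of the half-line when $p$ grows with $n$. We have also not determined what happens for $p>n-m+1$ when $\lambda$ is below the level of Theorem 4.

## A Proofs for the Solution Path

In this appendix the data are fixed, and $O(1)$ refers to $z\to\infty$. We often omit the argument $z$.

We use one elementary observation. If $b\ne0$ has nonnegative inner products with some of the generic features, then another vector has strictly positive inner products with all of those features. Indeed, at most $p-1$ of them are orthogonal to $b$. These are linearly independent, so some $b'$ has inner product $1$ with each of them, and $b+\varepsilon b'$ works for small $\varepsilon>0$.

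If $V=\infty$, the program (4) has a feasible ray $b$ with $x_{n+1}^\top b>0$. The observation then gives the half-space condition of Theorem 1.

### A.1 Proof of Lemma 1

Equation (2) is the first-order optimality condition. It says that $\theta_{n+1}x_{n+1}\in\partial G(\beta^\star)$, which is (3).

Take $\beta=\hat\beta$ in (3). The right side is nonnegative, so $\theta_{n+1}(z-\mu)\ge\theta_{n+1}r_{n+1}$. If $r_{n+1}\ne0$, then $\theta_{n+1}$ has the sign of $r_{n+1}$, and hence so does $z-\mu$. ∎

### A.2 Proof of Theorem 1

The inner product of (2) with $b$ gives
$$\sum_{i\le n+1}(x_i^\top b)\,e^{\gamma r_i}\le\sum_{i\le n+1}x_i^\top b+\frac\lambda\gamma\|b\|_1.\tag{6}$$
So there is a constant $L$, independent of $z$, with $r_i\le L$ for all $i\le n+1$. By Lemma 1, $0\le r_{n+1}\le L$ for $z\ge\mu$. In particular, $x_{n+1}^\top\beta^\star\ge z-L$, and so $\|\beta^\star\|\to\infty$.

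By genericity, the set of $\beta$ for which some $p$ training residuals lie in $[-L,L]$ is bounded. For large $z$, at least $n-p+1$ training residuals are therefore smaller than $-L$. Each of them is counted by $M(z)$.

The same argument applies to $[-L',L]$ for any fixed $L'$. This gives the extension to other scores. ∎

### A.3 Proof of Proposition 1

Let $t=1/(1+V)$. At $\beta=tzb^\star$, the candidate has residual $tz$, and the $i$-th training residual is at most $tz+y_i$. The optimal value of the objective is therefore $O(e^{\gamma tz})$. Hence $r_i\le tz+O(1)$ for all $i\le n+1$.

On the other hand, (5) gives
$$r_{n+1}+\sum_{i\in B}w_ir_i=z+\sum_{i\in B}w_iy_i=\Big(1+\sum_{i\in B}w_i\Big)tz+O(1).$$
Since the weights are positive, $r_i=tz+O(1)$ for every $i\in B\cup\{n+1\}$. The vectors $(x_i)_{i\in B}$ form a basis, so $\beta^\star=tzb^\star+O(1)$.

For $i\in[n]\setminus B$, we obtain $r_i=-tz\,x_i^\top b^\star+O(1)$. Here $x_i^\top b^\star>-1$, and $x_i^\top b^\star\ne1$ by strong genericity. For large $z$, such an index is therefore counted by $M(z)$ exactly when $x_i^\top b^\star>1$. Also $e^{\gamma(r_i-r_{n+1})}\to0$.

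Now divide (2) by $\gamma e^{\gamma r_{n+1}}$, which tends to infinity. This gives
$$x_{n+1}+\sum_{i\in B}e^{\gamma(r_i-r_{n+1})}x_i\longrightarrow0 .$$
Comparing with (5), we get $e^{\gamma(r_i-r_{n+1})}\to w_i$ for $i\in B$. These residuals and $r_{n+1}$ are eventually positive. So an index $i\in B$ is eventually counted if $w_i>1$, and eventually not counted if $w_i<1$. ∎

## B Proofs for Symmetric Features

We use three published facts.

- **(F1)** (Wendel, 1962.) Take $k$ vectors in $\mathbb R^p$, any $\min(k,p)$ of which are linearly independent, and give them independent uniform signs. They lie in an open half-space through the origin with probability $W(k,p)$.
- **(F2)** (Vershynin, 2018, Theorem 4.6.1.) Take an $N\times s$ matrix with i.i.d. centered subgaussian entries of unit variance. With probability at least $1-2e^{-t^2}$, all its singular values lie within $C(\sqrt s+t)$ of $\sqrt N$. The constant $C$ depends only on the law of the entries.
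- **(F3)** (Rudelson and Vershynin, 2015, Theorem 1.2.) If $g$ has independent coordinates with densities bounded by $\kappa_0$, then $g^\top u$ has density bounded by $\sqrt2\kappa_0$ for every unit vector $u$.

### B.1 Proof of Lemma 2

Let $\mathcal B$ consist of the points of $P$ at which exactly $D$ of the equations hold and $g$ is a strictly positive combination of the corresponding outward normals. By assumption 2, these normals are linearly independent. Hence $\mathcal B$ is finite.

Each program is feasible, because it admits $u=0$. If it is bounded, it has a maximizer $u$, and $g$ is a nonnegative combination of the normals of the imposed constraints that are tight at $u$. By assumption 2, at least $D$ coefficients are positive. By assumption 1, exactly $D$ are, and no other equation holds at $u$. So $u\in\mathcal B$, all inequalities tight at $u$ are imposed, and no inequality violated by $u$ is imposed.

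Conversely, let $u\in\mathcal B$ have the last two properties. Then $u$ is feasible. Every feasible $u'$ satisfies $g^\top u'\le g^\top u$, with equality only if the same $D$ equations hold at $u'$, that is, if $u'=u$.

The two properties concern $d(u)+k(u)$ distinct indices. In the sign model, each of these indices must receive one specified sign. In the slab model, $d(u)$ specified slabs must be present and $k(u)$ must be absent. ∎

### B.2 Proof of Proposition 2

Multiply $x_1,\dots,x_n$ by independent uniform signs, which preserves the law of the features. Condition on the vectors before this multiplication. Then (4) is the sign model of Lemma 2, with $P=\mathbb R^p$, $a_i=x_i$ and $g=x_{n+1}$. Every $u\in\mathcal B$ has $d(u)=p$, and $k(u)=K$ at the maximizer.

Let $N_k$ be the number of $u\in\mathcal B$ with $k(u)=k$. By genericity, the slab program is bounded exactly when at least $p$ slabs are imposed. Hence, for all $q\in(0,1)$,
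$$\sum_kN_k\,q^p(1-q)^k=\mathbb P(\mathrm{Bin}(n,q)\ge p)=\sum_{k=0}^{n-p}\binom{k+p-1}{p-1}q^p(1-q)^k .$$
The second equality sums over the position of the $p$-th success. Comparing coefficients gives $N_k=\binom{k+p-1}{p-1}$ for $0\le k\le n-p$, and Lemma 2 gives $\mathbb P(K=k)=N_k2^{-k-p}$.

This is the probability of exactly $k$ failures before the $p$-th success in fair tosses. At least $k$ such failures occur exactly when the first $k+p-1$ tosses contain at most $p-1$ successes. The tail formula follows. ∎

### B.3 Proof of Theorem 2

Theorem 1 covers the case $K=\infty$, and Proposition 1 covers the case $K<\infty$. Together they give
$$\{K\ge m\}\subset\{\Gamma\text{ contains a half-line}\}\subset\{\sup\Gamma=\infty\}\subset\{K\ge m-p\}.$$
Proposition 2 evaluates the outer probabilities. If $m\le p$, the last one is $1=W(m,p)$.

Replacing $x_{n+1}$ by $tx_{n+1}$ leaves $K$ unchanged and multiplies each $w_i$ by $t$. For fixed features with $V<\infty$, both bounds of Proposition 1 equal $K$ when $t$ is small, and both equal $K+p$ when $t$ is large. The two limits follow by dominated convergence.

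It remains to treat $z\to-\infty$. By (F1) and the observation in Appendix A, with probability $1-W(n,p)$ there is $c>0$ such that $\max_{i\le n}(-x_i^\top\beta)\ge c\|\beta\|$ for all $\beta$. On this event, $G$ grows exponentially in $\|\beta\|$.

For $z\le\mu$ we have $-\gamma<\theta_{n+1}\le0$. So (3) with $\beta=0$ gives $G(\beta^\star)\le G(0)+\gamma|x_{n+1}^\top\beta^\star|$, and $\beta^\star$ stays bounded as $z\to-\infty$. Thus $r_{n+1}\to-\infty$ while the other residuals stay bounded, and eventually $M(z)=0$. ∎

### B.4 Proof of Theorem 3

By passing to subsequences, we may assume that $p/n\to\delta$. If $\delta>\alpha$ or $\delta<\alpha/2$, the claim follows from Theorem 2. So let $\delta\in[\alpha/2,\alpha]\subset(0,1/2)$.

Proposition 2 shows that $V<\infty$ with high probability and that $K/n\to\delta$ in probability. The quantities $K$, $V$ and $w_i$ are invariant under invertible linear maps of the features, so we may compute them with $A=I$. We will show that $T=\#\{i\in B:w_i\ge1\}$ is $O(\log^2n)$ with high probability.

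*Step 1: the optimal vertex is bounded.* Condition on $B$, on $(x_i)_{i\in B}$ and on $x_{n+1}$. These determine $b^\star$. The other $n-p$ features are then i.i.d., each conditioned on $x^\top b^\star>-1$. By symmetry, $K$ is conditionally binomial with $n-p$ trials and success probability
$$\frac{1-\eta(b^\star)}{1+\eta(b^\star)},\qquad\text{where }\eta(b)=\mathbb P(|x^\top b|\le1).$$
By (F3), $\eta(b)\le C/\|b\|$. The success probability is therefore close to $1$ when $\|b^\star\|$ is large. However, $K/(n-p)\to\delta/(1-\delta)<1$ in probability. Hence there is a constant $R$ such that $\|b^\star\|\le R$ with high probability.

Also $\|x_{n+1}\|\le2\sqrt p$ with high probability, and then $V=x_{n+1}^\top b^\star\le2R\sqrt p$.

*Step 2: few multipliers are large.* Let $s=\lfloor p/\log^2n\rfloor$. Apply (F2) with $t^2=2s\log n$, and take a union bound over supports. With high probability, every $u\in\mathbb R^n$ with at most $s$ nonzero entries satisfies
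$$\tfrac12\sqrt p\,\|u\|\le\Big\|\sum_{i\le n}u_ix_i\Big\|\le2\sqrt p\,\|u\|.$$
As in Candès et al. (2006), sort the $w_i$ in decreasing order and split them into blocks $S_0,S_1,\dots$ of size $s$, the last one possibly shorter. Then
$$\sum_{j\ge1}\|w_{S_j}\|\le\sum_{j\ge1}\frac{\|w_{S_{j-1}}\|_1}{\sqrt s}\le\frac V{\sqrt s}.$$
By (5),
$$\tfrac12\sqrt p\,\|w_{S_0}\|\le\|x_{n+1}\|+2\sqrt p\,V/\sqrt s,$$
so $\|w_{S_0}\|=O(\log n)$. Since $T\le V<s$ for large $n$, all multipliers that are at least $1$ belong to $S_0$. Thus $T\le\|w_{S_0}\|^2=O(\log^2n)$.

*Step 3: conclusion.* We have $W(n,p)\to0$, so $\Gamma$ is bounded below with high probability. By Proposition 1,
$$\mathbb P(K\ge m)\le\mathbb P(\Gamma\text{ is unbounded})\le\mathbb P(K\ge m-C\log^2n)+o(1).$$
For $k=\alpha n+O(\log^2n)$, Proposition 2 and the central limit theorem give
$$\mathbb P(K\ge k)=\Phi\Big(\frac{p-k}{\sqrt{p+k}}\Big)+o(1)=\Phi\Big(\frac{p-\alpha n}{\sqrt{2\alpha n}}\Big)+o(1).\qquad∎$$

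### B.5 Proof of Proposition 3

Let $g_1,\dots,g_{n+1}$ be independent standard Gaussian vectors. Independently for each $i$, put $x_i=R_ng_i$ with probability $\eta$, and $x_i=g_i$ otherwise.

Almost surely, $g_{n+1}$ has nonzero coordinates in each of the finitely many bases drawn from $g_1,\dots,g_n$. Choose $R_n$ so large that, with high probability, all these coordinates exceed $1/R_n$ in absolute value.

With probability $\eta$, the test point is rescaled. In that case $w_i>1$ for every $i\in B$ that is not rescaled. The number of rescaled points is $(\eta+o_P(1))n$, and $K=(\delta+o_P(1))n$ by Proposition 2. The lower bound in Proposition 1 is then at least $(2\delta-\eta-o_P(1))n$, which exceeds $m$ with high probability. ∎

### B.6 Proof of Theorem 4

Since $p>(1-\alpha)(n+1)$ and $\alpha<1/2$, (F1) shows that $x_1,\dots,x_{n+1}$ lie in an open half-space with high probability. Consider the program
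$$\max\{\vartheta_{n+1}:\ \|X^\top\vartheta\|_\infty\le\lambda,\ \ \vartheta_i\ge-\gamma\text{ for all }i\le n\}.\tag{7}$$
We apply Lemma 2 with $D=n+1$, $P=\{\vartheta:\|X^\top\vartheta\|_\infty\le\lambda\}$, $a_i=e_i/\gamma$ and $g=e_{n+1}$.

Its assumptions hold almost surely. For assumption 1, any $n+2$ of the equations involve at least two columns of $X$. Remove one column equation. The others determine a nonzero point that is independent of the removed column, so the removed equation fails almost surely. For assumption 2, delete the coordinates of the vectors $e_i$ that are used. What remains of $e_{n+1}$ would have to lie in a proper subspace spanned by Gaussian vectors, which has probability zero.

Multiplying the first $n$ rows of $X$ by independent uniform signs preserves its law. After the same sign changes in $\vartheta$, the program (7) becomes the sign model.

*Step 1: tight constraints are counted by $M(z)$.* Work on the half-space event. By (6) and Lemma 1, for large $z$ all residuals are at most some constant $L$, and $r_{n+1}\ge0$. So $\theta(z)$ is bounded, and it is feasible for (7) by (2).

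Let $\vartheta$ be any feasible point. By (2), $\theta^\top X\beta^\star=\lambda\|\beta^\star\|_1\ge\vartheta^\top X\beta^\star$. Therefore
$$(\theta-\vartheta)^\top y(z)\ge\sum_{i\le n+1}(\theta_i-\vartheta_i)r_i .$$
Terms with $r_i\in[0,L]$ are bounded. A term with $r_i<0$ has $i\le n$ and equals $\gamma r_ie^{\gamma r_i}-(\gamma+\vartheta_i)r_i\ge-1/e$. Dividing by $z$ gives $\liminf_{z\to\infty}\theta_{n+1}(z)\ge\vartheta_{n+1}$.

Hence (7) is bounded, and $\theta(z)$ converges to its unique maximizer $\vartheta$. Whenever $\vartheta_i=-\gamma$, we have $r_i\to-\infty$. It follows that $M(z)\ge d(\vartheta)$ for all large $z$.

It remains to show that a maximizer with $d<m$ is unlikely. By Lemma 2, this event has the same probability in the sign model as in the slab model with $q=1/2$. Fix $\kappa\in(\alpha,1/2)$. We treat the cases $k>\kappa n$ and $k\le\kappa n$ separately.

*Step 2: the case $k>\kappa n$.* Let $q=\alpha/(\alpha+\kappa)<1/2$. If $d\le m-1\le\alpha n$ and $k>\kappa n$, then
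$$2^{-d-k}\le q^d(1-q)^k\big[(2q)^{\alpha}(2-2q)^{\kappa}\big]^{-n}.$$
The bracket exceeds $1$: its logarithm is $\alpha+\kappa$ times the relative entropy of Bernoulli$(q)$ with respect to Bernoulli$(1/2)$. By Lemma 2, the terms $q^d(1-q)^k$ sum to at most $1$ over $\mathcal B$. This case therefore has exponentially small probability.

*Step 3: a maximizer with $d<m$ has a large norm.* Put $\Lambda=\log(ep/n)$, which exceeds $0.3$. Let $Z$ be standard normal, and define $t_1>t_2>0$ by
$$\mathbb P(|Z|>t_1)=\frac n{8p},\qquad\mathbb P(|Z|>t_2)=\frac n{4p}.$$
With high probability, the following two statements hold.

- Every submatrix formed from the first $n$ rows of $X$ and $\lceil n/16\rceil$ columns has norm at most $C_0\sqrt{n\Lambda}$, for an absolute constant $C_0$. This follows from (F2) and a union bound over $e^{O(n\Lambda)}$ choices of columns.
- At least $n/16$ entries of $x_{n+1}$ exceed $t_1$ in absolute value, and at most $3n/8$ exceed $t_2$.

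Let $\vartheta$ be a maximizer with $d<m$. Put
$$\sigma=\|(\vartheta_i)_{i\le n}\|,\qquad u_j=\sum_{i\le n}\vartheta_ix_{ij},\qquad\omega=4C_0\sigma\sqrt\Lambda .$$
By the first statement, fewer than $n/16$ indices $j$ have $|u_j|>\omega$. Recall that $X_j^\top\vartheta=u_j+\vartheta_{n+1}x_{n+1,j}$, and that $\vartheta_{n+1}\ge0$ because $0$ is feasible.

Some $j$ has $|x_{n+1,j}|>t_1$ and $|u_j|\le\omega$. Feasibility then gives $\vartheta_{n+1}t_1\le\lambda+\omega$.

There are $n+1-d\ge n/2$ columns with $|X_j^\top\vartheta|=\lambda$. One of them has $|x_{n+1,j}|\le t_2$ and $|u_j|\le\omega$. This gives $\vartheta_{n+1}t_2\ge\lambda-\omega$. Together,
$$\omega\ge\lambda\,\frac{t_1-t_2}{t_1+t_2}.$$
We have $t_1\le\sqrt{2\log(8p/n)}=O(\sqrt\Lambda)$. The normal hazard rate at $t\ge0$ is at most $t+1$, so $t_1-t_2\ge(\log2)/(t_1+1)$. Hence, for an absolute constant $c>0$,
$$\sigma\ge c\lambda\Lambda^{-3/2}\ge cC\gamma\sqrt n .$$

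*Step 4: the case $k\le\kappa n$.* In the slab model with $q=1/2$, let $F\subset[n]$ index the slabs that are not imposed. Then $|F|=(1/2+o_P(1))n$. We have $|\vartheta_i|\le\gamma$ for $i\in[n]\setminus F$. So Step 3 gives $\|\vartheta_F\|\ge(cC-1)\gamma\sqrt n$ whenever $d<m$, outside an event of vanishing probability.

Condition on $F$, and apply an orthogonal matrix to the rows of $X$ indexed by $F$. This preserves the law of $X$ and the existence of a maximizer, and it applies the same matrix to $\vartheta_F$. So, given that the maximizer exists and $\vartheta_F\ne0$, the direction of $\vartheta_F$ is uniform on the sphere.

Since $\kappa<1/2$, there is $\tau=\tau(\kappa)>0$ such that, with high probability, more than $\kappa n$ coordinates of a uniform unit vector in $\mathbb R^F$ exceed $\tau/\sqrt n$ in absolute value. Choose $C$ with $(cC-1)\tau\ge1$. The probability of a maximizer with $d<m$ and $k\le\kappa n$ then tends to zero.

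Together with Steps 1 and 2, this proves the theorem. ∎

## C Proofs for the Search Range

### C.1 Proof of Theorem 5

Write $f(z)=x_{n+1}^\top\beta^\star(z)$, and let $u(z)$ be the last $p-1$ coordinates of $\beta^\star(z)$. All bounds below are uniform in $z$. Inequality (6) with $b=e_1$ gives $\sum_ie^{\gamma r_i}=O(n)$. Thus $r_i\le L_n+O(1)$ for all $i$.

*Step 1: most training residuals are close to $-f$.* Fix $R>0$. Finitely many points in the support of $\xi_1$ have a convex hull containing the ball of radius $R+1$ about the origin. With high probability, each of them is within distance $1$ of a sample point $\xi_i$ with $|y_i|\le A_R$, for a suitable constant $A_R$. The convex hull of these sample points contains the ball of radius $R$.

The fitted affine function is at least $-A_R-L_n-O(1)$ at these sample points, and hence on that ball. If $\|\xi_{n+1}\|\le R/2$ and $u\ne0$, evaluate it at $\xi_{n+1}-Ru/(2\|u\|)$. This gives
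$$\|u\|\le\frac2R\big(f+L_n+A_R+O(1)\big).$$
Since $R$ is arbitrary, $\sup_z\|u\|/(|f|+L_n)\to0$ in probability.

Choose $A_0$ with $\mathbb P(|y_1|\le A_0,\ \|\xi_1\|\le A_0)>\max(\alpha,1-\alpha/2)$. Let $I$ be the set of training indices that satisfy these two bounds. With high probability, $|I|\ge m$ and $n-|I|<\lfloor\alpha(n+1)/2\rfloor\le m$. Since $r_i=y_i-f-(\xi_i-\xi_{n+1})^\top u$,
$$\max_{i\in I}|r_i+f|\le o_P(1)\,(|f|+L_n).\tag{8}$$

*Step 2: the objective grows at rate $n$.* There are constants $c,A_1>0$ such that, with high probability,
$$G(\beta)-G(\beta^\circ)\ge cn\|\beta-\beta^\circ\|\quad\text{whenever }\|\beta-\beta^\circ\|\ge A_1.\tag{9}$$
To see this, use $\rho(r)\ge\gamma|r|-1$ at both $\beta$ and $\beta^\circ$ to get
$$G(\beta)\ge\gamma\sum_{i\le n}|x_i^\top(\beta-\beta^\circ)|-G(\beta^\circ)-2n .$$
The law of large numbers gives $G(\beta^\circ)=O(n)$ with high probability.

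The function $h\mapsto\mathbb E\min(|x_1^\top h|,1)$ is continuous and positive on the unit sphere, because the support of $\xi_1$ lies in no hyperplane. By the uniform law of large numbers, there is $c'>0$ such that, with high probability, $\sum_{i\le n}|x_i^\top h|\ge c'n\|h\|$ for all $h$. This proves (9). In particular, $\hat\beta=O_P(1)$ and $\mu=O_P(1)$.

*Step 3: large candidates are accepted.* Let $z\ge(2+\varepsilon)L_n$. With high probability $z\ge\mu$, so $0\le r_{n+1}\le L_n+O(1)$. Hence $f=z-r_{n+1}\ge(1+\varepsilon)L_n-O(1)$. By (8), with high probability every $i\in I$ has
$$|r_i|\ge(1+\varepsilon/2)L_n>r_{n+1}.$$
Since $|I|\ge m$, we get $z\in\Gamma$.

*Step 4: intermediate candidates are rejected.* Every $z$ falls into one of two cases.

(a) Suppose that $\|\beta^\star-\beta^\circ\|<A_1$. Then $\max_{i\in I}|r_i|=O(1)$ and $r_{n+1}=z+O_P(1)$. Since $n-|I|<m$, membership in $\Gamma$ forces $|z|=O_P(1)$.

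(b) Otherwise, (3) and (9) give
$$\theta_{n+1}\,x_{n+1}^\top(\beta^\star-\beta^\circ)\ge cn\|\beta^\star-\beta^\circ\|>0 .$$
So $|\theta_{n+1}|\ge cn/\|x_{n+1}\|$, which exceeds $\gamma$ with high probability. Since $\theta_{n+1}>-\gamma$, it must be positive. Therefore
$$e^{\gamma r_{n+1}}\ge\frac{cn}{\gamma\|x_{n+1}\|}\qquad\text{and}\qquad f>x_{n+1}^\top\beta^\circ.\tag{10}$$
In particular, $r_{n+1}\ge L_n-O_P(1)$.

If $z\le(2-\varepsilon)L_n$ in case (b), then $-O_P(1)\le f\le(1-\varepsilon)L_n+O_P(1)$. By (8), with high probability every $i\in I$ has $|r_i|\le(1-\varepsilon/2)L_n<r_{n+1}$. Thus $z\notin\Gamma$.

This proves the two displayed claims. The formula for the measure follows because $y_{\min}\le y_1=O_P(1)$ and $\varepsilon$ is arbitrary. ∎

### C.2 Proof of Proposition 4

We use the two cases of Step 4, which cover all $z\in\mathbb R$.

In case (a), $r_{n+1}$ lies strictly above or strictly below all of $(r_i)_{i\in I}$ once $|z|$ exceeds a threshold that is $O_P(1)$. Since $n-|I|<\lfloor\alpha(n+1)/2\rfloor$, such a candidate is not in $\Gamma^\pm$.

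In case (b), combine (10) with $\sum_ie^{\gamma r_i}=O(n)$. The number of training residuals that are at least $r_{n+1}$ is then $O(\|x_{n+1}\|)=O_P(1)$, uniformly in $z$. With high probability, no such candidate is in $\Gamma^\pm$. ∎
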